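# Superlinear convergence of a gradient method using the Yuan steplength with random switching

Claude

*Autonomous unpublished manuscript*

**Abstract** The SDC method for strictly convex quadratic programming alternates $h\ge2$ steepest descent steps with $m$ steps that use a constant Yuan steplength. It is known to converge R-linearly. We show that, for certain Hessians and all large $m$, it has orbits whose convergence is only linear. We then make one change: after its first $h$ steps, each steepest descent phase ends with probability $p\in(0,1)$ at each iteration. If the Hessian has $n$ distinct eigenvalues and $2m>n\,(h+(1-p)/p+h/(1-p))$, the resulting method converges R-superlinearly, with probability one, from every starting point. If $m$ grows according to a fixed rule, the same conclusion holds for every strictly convex quadratic. The result for constant $m$ extends locally to smooth strongly convex functions. Exact arithmetic and exact line searches are assumed throughout.

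**Keywords** gradient methods · Yuan steplength · superlinear convergence · randomization

## 1 Introduction

We study how fast gradient methods can converge on the problem

$$\underset{x\in\mathbb R^N}{\text{minimize}}\ f(x)\equiv\tfrac12x^TAx-b^Tx, \tag{1.1}$$

where $A$ is symmetric positive definite and has $n$ distinct eigenvalues. These methods have the form $x_{k+1}=x_k-\alpha_kg_k$, with $g_k=\nabla f(x_k)$. The Steepest Descent (SD) method uses the exact line search, or Cauchy, steplength $\alpha_k^{SD}=g_k^Tg_k/g_k^TAg_k$, and its slow zigzagging was explained by Akaike [1]. Since the work of Barzilai and Borwein (BB) [2], many rules have been designed to avoid this behaviour. One of them is the Yuan steplength [20, 6],

$$\alpha_k^Y=2\left(\sqrt{\Big(\frac1{\alpha_{k-1}^{SD}}-\frac1{\alpha_k^{SD}}\Big)^2+\frac{4\|g_k\|^2}{(\alpha_{k-1}^{SD}\|g_{k-1}\|)^2}}+\frac1{\alpha_{k-1}^{SD}}+\frac1{\alpha_k^{SD}}\right)^{-1}. \tag{1.2}$$

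De Asmundis, di Serafino, Hager, Toraldo and Zhang [7] proved that, along the SD iterates, $1/\alpha_k^Y$ tends to the largest eigenvalue present in $g_0$. This led them to the SDC method, whose cycles consist of $h\ge2$ Cauchy steps followed by $m\ge1$ steps with one value of (1.2). The method is meant to remove the eigencomponents of the gradient one at a time. However, its convergence theorem, based on the framework of Dai [3], does not use this mechanism and gives only an R-linear rate.

Later work has made R-linear rates explicit for BB and related methods [14, 11], and has determined the sharp worst-case factor of BB [19]. The Yuan steplength has also been extended to give finite termination in three dimensions [18]. To our knowledge, no superlinear rate is known for methods of SDC type with general $n$.

The closest results concern the Cyclic SD (CSD) method, which repeats each Cauchy steplength $m$ times. Dai and Fletcher [4] predicted from a simplified model that CSD is superlinear when $2m>n$. Under this condition, Gu [9] recently proved doubly exponential convergence from almost every starting point, and he obtained related results for cyclic Ritz steplengths in [10]. The exceptional set for CSD cannot be removed. Li and Wang [15] exhibit linearly convergent orbits for every cycle length and every Hessian with $n\ge2$. The steplength is constant along these orbits, so random or growing cycle lengths do not affect them. For BB, superlinear convergence fails on open sets of problems and starting points in every dimension $N\ge4$ [13].

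In this paper we first show that SDC also has linearly convergent orbits. In contrast with CSD, these disappear when $m$ is large enough and the end of each SD phase is decided by tossing a coin. The resulting method, named SDCR, has the same steplength formulas and storage as SDC. For **every** starting point, we prove that the following statements hold with probability one.

- If $m$ exceeds an explicit multiple of $n$, then eventually $\|g_k\|\le\exp(-k^a)\|g_0\|$ for some $a>1$. For $h=2$ and a fair coin, the condition is $m>3.5\,n$.
- If $m$ exceeds a much larger explicit threshold and $n\ge3$, then eventually $\|g_k\|\le\exp(-\exp(k^a))\|g_0\|$ for every $a\in(0,1/(n-2))$.
- If $m$ grows according to a rule independent of the problem, the last bound holds for every $A$ with $n\ge3$ and every $a\in(0,1/(2n-4))$.

These rates are slower than the one in [9], but no starting point is excluded and the probability estimates are uniform in $x_0$. The uniformity also yields local superlinear convergence for smooth strongly convex functions. The extension of SDC beyond quadratics is listed as ongoing work in [7].

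Several ingredients come from earlier work. Randomness was used to break the SD zigzag by Raydan and Svaiter [17], who relax the Cauchy steplength. The study of the logarithms of the eigencomponents follows [4, 9], and our probabilistic argument is of Foster–Lyapunov type [16].

Section 2 collects some facts on the Cauchy and Yuan steplengths. In Section 3 we construct the slow orbits of SDC and introduce SDCR. The main theorem is proved in Section 4 and extended to non-quadratic functions in Section 5. Section 6 contains concluding remarks.

We denote by $\|\cdot\|$ the Euclidean norm and by $\kappa$ the condition number of $A$. Multiples of the identity matrix are written as scalars. If a gradient vanishes, all later iterates are taken equal to the minimizer.

**Assumption 1** *The distinct eigenvalues of $A$ are $\lambda_1>\dots>\lambda_n>0$, with $n\ge3$.*

For $n\le2$ the methods considered here terminate at the latest one step after the first Yuan phase. All the gradients lie in the span of the projections of $g_0$ on the eigenspaces. Hence, in the proofs for problem (1.1), we may take $A=\mathrm{diag}(\lambda_1,\dots,\lambda_n)$. Components of $g_0$ are allowed to vanish.

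## 2 Preliminary results

We first recall the known convergence result. It follows from Dai's theorem [3] and the verification of Property A in [7, Theorem 4.2], which needs only the inequalities below.

**Theorem 2.1** *Consider a gradient method applied to (1.1), and let $m\ge1$. Suppose that for each $k$ there is $j$, with $\max\{0,k-m\}\le j\le k$, such that $1/\lambda_1\le\alpha_k\le\alpha_j^{SD}$. Then, for any $x_0$, either $g_k=0$ for some $k$ or $\|g_k\|\to0$ R-linearly.*

It is convenient to normalize the spectrum by setting

$$B=\frac{A-\lambda_n}{\lambda_1-\lambda_n}=\mathrm{diag}(\nu_1,\dots,\nu_n),\qquad \gamma=\min_{i\ne j}|\nu_i-\nu_j|\le\frac1{n-1}.$$

For $v\ne0$ we define

$$\rho(v)=\frac{v^TBv}{v^Tv},\qquad Sv=(B-\rho(v))v,\qquad\beta(v)=\frac{\|Sv\|}{\|v\|},$$

and we put $S0=0$. Up to a scalar factor, the nonlinear map $S$ describes the effect of a Cauchy step on the gradient. We have

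$$\|Sv\|=\min_{c\in\mathbb R}\|(B-c)v\|,\qquad\beta(v)\le\tfrac12. \tag{2.1}$$

If $Sv\ne0$, the vectors $z'=v/\|v\|$ and $z''=Sv/\|Sv\|$ are orthonormal, and

$$Bz'=\rho(v)z'+\beta(v)z'',\qquad Bz''=\beta(v)z'+\rho(Sv)z''+z^\perp, \tag{2.2}$$

with $z^\perp$ orthogonal to $z'$ and $z''$. We set $\delta(v)=\|z^\perp\|$, and denote by $\theta(v)\in[0,1]$ the largest eigenvalue of

$$\begin{pmatrix}\rho(v)&\beta(v)\\ \beta(v)&\rho(Sv)\end{pmatrix}. \tag{2.3}$$

The next lemma is classical. The monotonicity of $\beta$ goes back to [1, 8], and the last assertion underlies the derivation in [20].

**Lemma 2.1** *If $Sv\ne0$, then*

$$\beta(Sv)^2=\beta(v)^2+\delta(v)^2, \tag{2.4}$$

$$\delta(v)\|Sv\|=\min_{c,c'\in\mathbb R}\|(B-c)(B-c')v\|. \tag{2.5}$$

*If $g_k\ne0$ results from a Cauchy step, then $1/\alpha_k^Y=\lambda_n+(\lambda_1-\lambda_n)\theta(g_{k-1})$.*

*Proof* Identity (2.4) follows from (2.2). The characteristic polynomial $\pi$ of (2.3) has real roots and satisfies $\pi(B)v=\|Sv\|z^\perp$. This vector is orthogonal to $v$ and $Bv$, which gives (2.5). Finally,

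$$\frac1{\alpha_j^{SD}}=\lambda_n+(\lambda_1-\lambda_n)\rho(g_j),\qquad\frac{\|g_k\|}{\alpha_{k-1}^{SD}\|g_{k-1}\|}=(\lambda_1-\lambda_n)\beta(g_{k-1}).$$

Substitution in (1.2) proves the last assertion. □

We also need a bound of Kato–Temple type [12] that identifies the component involved.

**Lemma 2.2** *Let $z\ne0$, and let $I$ be a nonempty set of indices such that $|z_j|\le\|z\|/2$ for $j\notin I$. Then $|\nu_i-\rho(z)|\le(4\beta(z)/\gamma)^2$ for some $i\in I$.*

*Proof* Take $\|z\|=1$ and write $\rho=\rho(z)$, $\beta=\beta(z)$. The claim is trivial if $\beta\ge\gamma/4$. Otherwise let $\nu_i$ be an eigenvalue nearest to $\rho$, so that $|\nu_j-\rho|\ge\gamma/2$ for $j\ne i$. Then $\sum_{j\ne i}z_j^2\le(2\beta/\gamma)^2<1/4$. Hence $z_i^2>3/4$ and $i\in I$. Since $\sum_jz_j^2(\nu_j-\rho)=0$,

$$\tfrac34|\nu_i-\rho|\le\sum_{j\ne i}z_j^2|\nu_j-\rho|\le2\beta^2/\gamma,$$

and the claim follows. □

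## 3 A gradient method with random switching

We begin by showing that "R-linearly" cannot simply be replaced by "R-superlinearly" in the convergence theorem for SDC, even if $m$ is large.

**Theorem 3.1** *Let $h\ge2$, and suppose that $A$ has eigenvalues $\lambda>\lambda'>\lambda''$ with $\lambda'<(\lambda+\lambda'')/2$. For every sufficiently large $m$ there are $\varrho>0$ and a starting point with $g_0\ne0$ such that the SDC method gives $\|g_{j(h+m)}\|=\varrho^j\|g_0\|$ for all $j\ge0$.*

*Proof* We restrict $A$ to the span of three corresponding eigenvectors and order them so that $B=\mathrm{diag}(0,\nu,1)$, with $0<\nu<1/2$. The steplengths of a cycle depend only on the squared components $(P_0,P_\nu,P_1)$ of its first gradient, up to a common factor. It therefore suffices to find a positive triple that one cycle maps to a multiple of itself.

Let $\varepsilon\to0$, with $\sigma$ in a compact subset of $(0,\infty)$. We write triples up to a common factor and up to factors $1+o(1)$ in each entry, uniformly in $\sigma$. For $j\ge2$, a Cauchy step acts as follows:

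$$(1,\sigma\varepsilon^j,\varepsilon)\mapsto(\varepsilon,\nu^2\sigma\varepsilon^{j-1},1),\qquad(\varepsilon,\sigma\varepsilon^j,1)\mapsto(1,(1-\nu)^2\sigma\varepsilon^{j-1},\varepsilon).$$

Indeed, $\rho\sim\varepsilon$ in the first case and $1-\rho\sim\varepsilon$ in the second.

We start from $(1,\sigma\varepsilon^h,\varepsilon)$ if $h$ is odd, and from $(\varepsilon,\sigma\varepsilon^h,1)$ if $h$ is even. After $h-1$ steps we obtain $(1,\sigma'\varepsilon,\varepsilon)$, where $\sigma'$ is a fixed positive multiple of $\sigma$. The last Cauchy step gives $((1+\sigma'\nu)^2\varepsilon,\sigma'\nu^2,1)$. The associated matrix (2.3) tends to $\mathrm{diag}(0,\vartheta)$, where

$$\vartheta=\frac{1+\sigma'\nu^3}{1+\sigma'\nu^2}.$$

Thus the Yuan steps multiply the three entries by $\theta^{2m}$, $(\theta-\nu)^{2m}$ and $(1-\theta)^{2m}$, with $\theta=\vartheta+o(1)$.

The map $\sigma\mapsto\vartheta$ is a homeomorphism from $(0,\infty)$ onto $(\nu,1)$. We parametrize the initial triple by $(\vartheta,x)$, where $\varepsilon=e^{-2mx}$ and $x>0$. Let $F_m(\vartheta,x)$ be the change of $(\log(P_0/P_1),\log(P_\nu/P_1))$ over one cycle, divided by $2m$. On any compact set, $F_m$ is continuous for large $m$ and converges uniformly to

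$$F(\vartheta,x)=\Big(\log\frac{\vartheta}{1-\vartheta}-2\chi x,\ \ \log\frac{\vartheta-\nu}{1-\vartheta}+(h-\chi)x\Big),$$

where $\chi=1$ for odd $h$ and $\chi=0$ for even $h$.

If $\chi=0$, then $F$ vanishes at $\vartheta=1/2$, $x=-h^{-1}\log(1-2\nu)>0$. If $\chi=1$, we eliminate $x$ by equating the first component to zero. The second component is then negative at $\vartheta=1/2$ and tends to $+\infty$ as $\vartheta\to1$, so $F$ again has a zero with $x>0$. The Jacobian determinant of $F$ is positive. By the stability of the Brouwer degree, $F_m$ has a zero for all large $m$. □

These orbits are tuned to the iteration at which the SD phase ends, so we make that iteration random. Fix $h\ge2$, $p\in(0,1)$, $q=1-p$, and a deterministic sequence of positive integers $m_0,m_1,\dots$. Let $\xi_0,\xi_1,\dots$ be independent tosses with $\mathbb P(\xi_t=1)=p$ and $\mathbb P(\xi_t=0)=q$.

**SDCR method** (SDC with Random switching). Take $h$ Cauchy steps from $x_0$ and set $k_0=h$. For $t=0,1,\dots$, proceed from $x_{k_t}$ as follows.

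- If $\xi_t=0$, take one Cauchy step and set $k_{t+1}=k_t+1$.
- If $\xi_t=1$, take $m_t$ steps with the constant steplength $\alpha_{k_t}^Y$, then $h$ Cauchy steps, and set $k_{t+1}=k_t+m_t+h$.

The SDC method is the limiting case $p=1$, $m_t\equiv m$. If $m_t\equiv m$, Lemma 2.1 shows that Theorem 2.1 applies to every outcome of the tosses, so the guarantee of [7] is retained.

By Lemma 2.1, $c_k=(1/\alpha_k-\lambda_n)/(\lambda_1-\lambda_n)$ belongs to $[0,1]$. We define scaled gradients by $\hat g_0=g_0$ and $\hat g_{k+1}=(B-c_k)\hat g_k$. Each $\hat g_k$ is a nonzero multiple of $g_k$, and

$$\|g_k\|\le\kappa^k\|\hat g_k\|. \tag{3.1}$$

We will use repeatedly that *the modulus of each component of $\hat g_k$ is nonincreasing in $k$*.

Setting $w_t=\hat g_{k_t-1}$ and $u_t=\hat g_{k_t}$, we can write the method as

$$u_t=Sw_t,\qquad w_{t+1}=\begin{cases}u_t&\text{if }\xi_t=0,\\ S^{h-1}\big((B-\theta(w_t))^{m_t}u_t\big)&\text{if }\xi_t=1,\end{cases} \tag{3.2}$$

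with $w_{t+1}=0$ if $u_t=0$. We study (3.2) for an arbitrary $w_0$.

The next lemma describes a Yuan phase. Up to constants, one component is multiplied by at most $\delta^{2m}$, whereas the lower bounds for the norms involve only first powers of the residuals $\delta$.

**Lemma 3.1** *Let $u=Sw\ne0$ and $v=(B-\theta(w))^mu$ with $m\ge1$, and let $I$ be a nonempty set of indices.*

*(i) We have*

$$\|Su\|\ge\delta(w)\|u\|,\qquad\|v\|\ge(\gamma/2)^m\delta(w)\|u\|,\qquad\|Sv\|\ge(\gamma/2)^m\delta(w)\delta(u)\|u\|.$$

*(ii) If $|I|\ge3$, then $\min\{\delta(w),\delta(u)\}\ge(\gamma/2)^2\min_{i\in I}|u_i|/\|u\|$.*

*(iii) If $|w_j|\le\|u\|/4$ for $j\notin I$, then $|v_i|\le(4\delta(w)/\gamma)^{2m}|u_i|$ for some $i\in I$.*

*Proof* The first inequality in (i) follows from (2.4). Let $\nu_*$ be an eigenvalue nearest to $\theta(w)$. Then $|\nu_i-\theta(w)|^m\ge(\gamma/2)^m|\nu_i-\nu_*|$ for all $i$. By (2.1) and (2.5),

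$$\|v\|\ge(\gamma/2)^m\|(B-\nu_*)u\|\ge(\gamma/2)^m\|Su\|,$$

$$\|Sv\|\ge(\gamma/2)^m\min_c\|(B-c)(B-\nu_*)u\|\ge(\gamma/2)^m\delta(u)\|Su\|.$$

This proves (i).

Given real $c,c'$, at least one of any three eigenvalues is at distance $\gamma/2$ or more from both. Part (ii) follows by applying (2.5) to $w$ and to $u$, since $|w_i|\ge|u_i|$ and $\|Su\|\le\|u\|$.

For (iii), let $(c,c')$ be a unit eigenvector, associated with $\theta(w)$, of the matrix (2.3) for $w$. Put $z=cw/\|w\|+c'u/\|u\|$. By (2.2), $\|z\|=1$, $\rho(z)=\theta(w)$ and $\beta(z)\le\delta(w)$. Moreover, $|z_j|\le1/2$ for $j\notin I$, so Lemma 2.2 applies. □

## 4 Convergence analysis of the SDCR method

Our main result is the following.

**Theorem 4.1** *Consider the SDCR method applied to problem (1.1) under Assumption 1, with $h\ge2$, $0<p<1$ and $q=1-p$. Define $\varepsilon_k$ in each of the following cases.*

*(i) Suppose that $m_t\equiv m$ and*

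$$2m>n\Big(h+\frac qp+\frac hq\Big). \tag{4.1}$$

*Let $\varepsilon_k=\exp(-k^a)$, for a suitable $a>1$ depending only on $n,h,p,m$.*

*(ii) Suppose that $m_t\equiv m\ge m_*:=(1+2^{h+1}hn^2)^{6/(pq)}$. Let $\varepsilon_k=\exp(-\exp(k^a))$, for any $a\in(0,1/(n-2))$.*

*(iii) Suppose that $\{m_t\}$ is nondecreasing and unbounded, with $m_{2t}\le2m_t$; for example, $m_t=t+1$. Let $\varepsilon_k=\exp(-\exp(k^a))$, for any $a\in(0,1/(2n-4))$.*

*In each case there are $C,c>0$, independent of $x_0$ and of the multiplicities of the eigenvalues, such that*

$$\mathbb P\big(\|g_k\|>\varepsilon_k\|g_0\|\big)\le C\exp(-k^c)\qquad\text{for all }k\text{ and all }x_0. \tag{4.2}$$

*Consequently, for every $x_0$, with probability one $\|g_k\|\le\varepsilon_k\|g_0\|$ for all large $k$, and $\|g_k\|^{1/k}\to0$.*

The proof tracks the imbalance among the logarithms of the components of $u_t$. This imbalance can decrease only through a decrease of $\|u_t\|$, which is limited by $\delta(w_t)$ and $\delta(u_t)$. A Yuan phase turns a small $\delta(w_t)$ into a much larger increase of the imbalance. It does not do so for $\delta(u_t)$, but with probability $q$ this residual becomes $\delta(w_{t+1})$ and can be used at the next toss. The imbalance therefore grows on average until one component is negligible, and we conclude by induction on the number of components.

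Until the proof of Theorem 4.1, we consider (3.2) under the conditions

$$M\le m_t\le2M\quad\text{for all }t,\qquad 0<\mu\le2M/n, \tag{4.3}$$

where $M\ge1$ and $\mu$ are given. To obtain constants independent of $M$, we use the logarithmic scale

$$\Gamma=\log(4/\gamma),\qquad L=8M\Gamma,\qquad\ell(z)=-(\log z)/L,\qquad\ell(0)=\infty.$$

Note that $\ell((\gamma/4)^j)\le1/4$ for $j\le2M$. We set

$$Y_t=\ell(\|u_t\|),\qquad y_{t,i}=\ell(|u_{t,i}|),\qquad e_t=\ell(\delta(w_t)),\qquad e_t^+=\ell(\delta(u_t)).$$

The quantities $Y_t$ and $y_{t,i}\ge Y_t$ are nondecreasing in $t$. Furthermore, $e_t,e_t^+\ge0$, and $e_{t+1}=e_t^+$ if $\xi_t=0$.

Given a target level $T\in\mathbb R$, let $I$ be a set of $r\ge2$ indices such that $y_{0,j}\ge T$ for $j\notin I$. Then

$$|w_{t,j}|\le e^{-LT}\le\|u_t\|/4\qquad\text{if }j\notin I,\ t\ge1,\ Y_t<T-1. \tag{4.4}$$

Let $\zeta$ be the first $t\ge1$ such that $Y_t\ge T-1$ or $y_{t,i}\ge T$ for some $i\in I$. For $1\le t<\zeta$ we measure the imbalance by

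$$V_t=1+\frac1r\sum_{i\in I}(y_{t,i}-Y_t).$$

With $U(z)=\max_{i\in I}\ell(|z_i|/\|z\|)$, we have $V_t\le1+U(u_t)\le nV_t$. Finally, we put $H=2^{h+1}n$.

**Lemma 4.1** *Let $r\ge3$ and $1\le t<\zeta$. Then $e_t,e_t^+\le1+U(u_t)$. If also $t+1<\zeta$, then*

$$Y_{t+1}-Y_t\le h(e_t+e_t^++1),\qquad V_{t+1}\ge V_t/H, \tag{4.5}$$

$$V_{t+1}\ge V_t-e_t\qquad\text{if }\xi_t=0, \tag{4.6}$$

$$V_{t+1}\ge\max\{V_t+\mu e_t-h(e_t+e_t^++1),\ Me_t/H\}\qquad\text{if }\xi_t=1. \tag{4.7}$$

*Proof* The first assertion follows from Lemma 3.1(ii). Assume now that $t+1<\zeta$.

Consider any Cauchy step $z\mapsto Sz$ taken between $u_t$ and $u_{t+1}$, and put $d=\ell(\beta(z))$. No component grows, so $U(Sz)\ge U(z)-d$. For $j\notin I$ we have $|z_j|\le e^{-LT}\le\|u_{t+1}\|/4\le\|z\|/4$. Hence Lemma 2.2 gives an $i\in I$ with

$$|(Sz)_i|\le(4\beta(z)/\gamma)^2\|z\|=(4/\gamma)^2\beta(z)\|Sz\|,$$

and therefore $U(Sz)\ge d-1/4$. Adding the two bounds, we get

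$$1+U(Sz)\ge\tfrac12(1+U(z)). \tag{4.8}$$

If $\xi_t=0$, Lemma 3.1(i) gives $Y_{t+1}-Y_t\le e_t$. Together with (4.8), this proves (4.5) and (4.6).

Let $\xi_t=1$ and $v=(B-\theta(w_t))^{m_t}u_t$. By Lemma 3.1(i),

$$\ell(\beta(v))\le\ell(\|Sv\|/\|u_t\|)\le e_t+e_t^++\tfrac14.$$

Since $u_{t+1}=S^hv$ and $\beta(S^jv)\ge\beta(v)$ by (2.4), it follows that

$$Y_{t+1}-Y_t\le h(e_t+e_t^++\tfrac14).$$

By (4.4) and Lemma 3.1(iii), some $i\in I$ satisfies $\ell(|v_i|)\ge y_{t,i}+2Me_t-1/2$. Thus

$$V_{t+1}\ge V_t+\frac{2Me_t-1/2}{r}-h(e_t+e_t^++\tfrac14)\ge V_t+\mu e_t-h(e_t+e_t^++1).$$

Lemma 3.1(i) also gives $\ell(\|v\|/\|u_t\|)\le e_t+1/4$. Consequently,

$$U(v)\ge U(u_t)-e_t-\tfrac14,\qquad U(v)\ge(2M-1)e_t-\tfrac34.$$

The sum of these inequalities yields $1+U(v)\ge\frac12(1+U(u_t))$, and the second one yields $1+U(v)\ge Me_t$. Applying (4.8) $h$ times and using $nV_{t+1}\ge1+U(u_{t+1})$, we obtain $V_{t+1}\ge\max\{V_t,Me_t\}/H$. □

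For $s\in[0,1)$ we define

$$\psi(z)=\int_1^z\omega^{s-1}\,d\omega,\qquad\text{so that}\quad\psi(Vz)=\psi(V)+V^s\psi(z).$$

We call the pair $(\mu,s)$ *admissible* if there are $K,\eta>0$ such that, for all $x,y\in[0,n]$,

$$D(x,y):=q\,\psi\big(\max\{1-x+Ky,\tfrac1H\}\big)+p\,\psi\big(\max\{1+\mu x-h(x+y),\tfrac1H\}\big)-\psi(1+Kx)\ge\eta(x+y).$$

**Lemma 4.2** *If $\mu>h+q/p+h/q$, then $(\mu,s)$ is admissible for some $s\in(0,1)$. Furthermore, $(2m_*/n,0)$ is admissible.*

*Proof* For the first assertion, choose $K$ with $ph/q<K<p\mu-ph-q$. If $\psi(z)$ is replaced by $z-1$, then $D(x,y)$ is at least

$$(p\mu-ph-q-K)x+(qK-ph)y,$$

where both coefficients are positive. The three arguments $z$ of $\psi$ lie in a fixed compact subset of $(0,\infty)$ and satisfy $|z-1|=O(x+y)$. On that set, $|\psi(z)-(z-1)|\le o(1)|z-1|$ uniformly as $s\to1$. Hence any $s$ close enough to $1$ will do.

For the second assertion, $\psi=\log$. Define $K\ge hH$ by $1+nK=(1+nhH)^{2/q}$, so that $(1+nK)^{3/p}=m_*\le1+n\mu$. By convexity on $[0,n]$,

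$$(1+hHy)^{2/q}\le1+Ky,\qquad(1+Kx)^{3/p}\le1+\mu x.$$

If $P,Q\ge0$ and $z=\max\{P-Q,1/H\}$, then $P\le z+Q\le z(1+HQ)$. Therefore

$$\begin{aligned}D(x,y)&\ge q\log(1+Ky)+p\log(1+\mu x)-\log(1+hH(x+y))-\log(1+Kx)\\&\ge\log(1+hHx)+\log(1+hHy)\\&\ge n^{-1}\log(1+nhH)\,(x+y).\qquad\square\end{aligned}$$

We can now bound the expected time needed to reach the target level.

**Lemma 4.3** *Let $(\mu,s)$ be admissible and let (4.3) hold. For $r=2,\dots,n$ there is a constant $C_r$, depending only on $n,\gamma,h,p,\mu,s$, with the following property. If at most $r$ indices satisfy $y_{0,i}<T$, and $R\ge\max\{3,T-Y_0\}$, then $\tau=\min\{t:Y_t\ge T-1\}$ satisfies*

$$\mathbb E\,\tau\le C_rR^s(\log R)^{r-2}.$$

*Proof* We use induction on $r$, simultaneously for all $w_0,T,R,M$ and $\{m_t\}$. We denote by $\mathbb E_t$ the expectation given $\xi_0,\dots,\xi_{t-1}$. When restarted at a stopping time, (3.2) is again a process of the same type. Choose a set $I$ of $r$ indices containing all those with $y_{0,i}<T$.

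*Step 1: the case $r=2$.* Let $I=\{i,j\}$ and $\varepsilon=e^{-LT}$. Suppose that $t\ge1$, $Y_t<T-1$ and $\xi_t=1$. By (4.4) and (2.5) with $c=\nu_i$, $c'=\nu_j$,

$$\delta(w_t)\|u_t\|\le\sqrt n\,\varepsilon.$$

Since $\|u_t\|>e^L\varepsilon$, $e^L\ge(4/\gamma)^8$ and $\sqrt{2n}\le4/\gamma$, we get $\delta(w_t)\le(\gamma/4)^2$. Hence $(4\delta(w_t)/\gamma)^{2m_t}\le\delta(w_t)$. By Lemma 3.1(iii), the vector $v$ produced by the Yuan phase satisfies $|v_i|\le\sqrt n\,\varepsilon$, after exchanging $i$ and $j$ if necessary. Then

$$\|u_{t+1}\|\le\|Sv\|\le\|(B-\nu_j)v\|\le\sqrt{2n}\,\varepsilon\le e^L\varepsilon,$$

so $\tau\le t+1$. It follows that $\mathbb E\tau\le1+1/p$.

*Step 2: a drift inequality.* Let $r\ge3$. At time $\zeta$, either $Y_\zeta\ge T-1$ or the induction hypothesis applies with the same $T$ and $R$. Thus it suffices to prove the asserted bound for $\mathbb E\zeta$.

With $K$ and $\eta$ given by admissibility, define

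$$W_t=V_t+Ke_t\quad(1\le t<\zeta),\qquad W_t=W_*:=2(1+K+\mu)(1+R)\quad(t\ge\zeta).$$

For $1\le t<\zeta$ we have $V_t,e_t,e_t^+\le1+U(u_t)\le\min\{1+R,nV_t\}$. In particular,

$$2W_t\le W_*,\qquad 2W_t\le b_1V_t,\qquad\text{where }b_1=2(1+nK).$$

For the same values of $t$,

$$W_{t+1}\ge\begin{cases}\max\{V_t-e_t+Ke_t^+,\ V_t/H\}&\text{if }\xi_t=0,\\ \max\{V_t+\mu e_t-h(e_t+e_t^++1),\ V_t/H\}&\text{if }\xi_t=1.\end{cases}$$

This follows from Lemma 4.1 if $t+1<\zeta$, and from the choice of $W_*$ if $t+1=\zeta$. We now use admissibility with $x=e_t/V_t$ and $y=e_t^+/V_t$. Since $\psi$ is increasing and has Lipschitz constant at most $H$ on $[1/H,\infty)$, we obtain

$$\mathbb E_t[\psi(W_{t+1})-\psi(W_t)]\ge V_t^s\Big(D(x,y)-\frac{hH}{V_t}\Big)\ge V_t^{s-1}\big(\eta(e_t+e_t^++1)-b_2\big), \tag{4.9}$$

where $b_2=\eta+hH$.

Let $t_0\ge1$ be a stopping time, and work on the event $t_0<\zeta$. We will construct a stopping time $t_1$, with $t_0<t_1\le\zeta$, such that

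$$\mathbb E_{t_0}[t_1-t_0]\le C'(\log R)^{r-3}\,G,\qquad G:=\mathbb E_{t_0}[\psi(W_{t_1})-\psi(W_{t_0})]. \tag{4.10}$$

Here and below, constants depend only on $n,\gamma,h,p,\mu,s$. We write $V=V_{t_0}$ and compare it with a constant $\bar V\ge4$, which is fixed in the next step.

*Step 3: the case $V\ge\bar V$.* Let $t_1$ be the first $t>t_0$ such that

$$Y_t\ge Y_{t_0}+V/2\qquad\text{or}\qquad W_t\ge2W_{t_0}.$$

Then $t_1\le\zeta$. Put $T'=Y_{t_0}+V/2+1$. By the definition of $V$, some $i\in I$ satisfies

$$T>y_{t_0,i}\ge Y_{t_0}+V-1\ge T'.$$

Hence at most $r-1$ indices lie below the level $T'$ at time $t_0$. The induction hypothesis, with $T'$ and $V$ in place of $T$ and $R$, gives

$$\mathbb E_{t_0}[t_1-t_0]\le\Lambda(V):=C_{r-1}V^s(\log V)^{r-3}.$$

For $t_0\le t<t_1$ we have $V/2\le V_t\le b_1V$, and so $V^{s-1}/b_1\le V_t^{s-1}\le2V^{s-1}$. Let $\mathcal E$ be the event $W_{t_1}<2W_{t_0}$, and let $\pi$ be its conditional probability. On $\mathcal E$ we have $t_1<\zeta$ and $Y_{t_1}-Y_{t_0}\ge V/2$, so (4.5) gives

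$$\sum_{t=t_0}^{t_1-1}(e_t+e_t^++1)\ge\frac V{2h}.$$

The process $\psi(W_t)$ is bounded and $t_1-t_0$ has finite mean. Summing (4.9) by optional stopping, we get

$$G\ge V^s\Big(\frac{\eta\pi}{2hb_1}-\frac{2b_2\Lambda(V)}V\Big). \tag{4.11}$$

We need a second bound when $\pi$ is small. On $\mathcal E$, (4.5) gives $W_{t_1}\ge V_{t_1-1}/H\ge V/(2H)$. Hence $\psi(W_{t_1})-\psi(W_{t_0})\ge-b_3V^s$ on $\mathcal E$, with $b_3=\psi(b_1)-\psi(1/(2H))$. Outside $\mathcal E$, this difference is at least $W_{t_0}^s\psi(2)\ge V^s/2$. Therefore

$$G\ge V^s\big((1-\pi)/2-b_3\pi\big). \tag{4.12}$$

If $\pi\le1/(2+4b_3)$, then (4.12) gives $G\ge V^s/4$. Otherwise we use (4.11). Since $s<1$, we have $\Lambda(V)/V\to0$ as $V\to\infty$. Thus we can fix $\bar V$ and $b_4>0$ so that $G\ge b_4V^s$ whenever $V\ge\bar V$. As $\log V\le2\log R$, inequality (4.10) follows.

*Step 4: the case $V<\bar V$.* Let $t_1$ be the first $t>t_0$ with $W_t\ge2W_{t_0}$. Again $t_1\le\zeta$. Fix an integer $J$ such that $\log(2\sqrt J)\ge8\Gamma Hb_1\bar V$.

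Suppose that $t_0\le t<t_1$. By (2.1) and (2.4),

$$\sum_{j\ge0}\delta(S^jw_t)^2\le\tfrac14.$$

So there is an index $j<J$, determined by $w_t$, with $\delta(S^jw_t)\le1/(2\sqrt J)$. With conditional probability at least $pq^J$, the tosses $\xi_t,\dots,\xi_{t+j}$ consist of $j$ zeros followed by a one. In that event $w_{t+j}=S^jw_t$. Then either $\zeta\le t+j+1$, or (4.7) gives

$$W_{t+j+1}\ge\frac{Me_{t+j}}H\ge\frac{\log(2\sqrt J)}{8\Gamma H}\ge b_1\bar V\ge2W_{t_0}.$$

In both cases $t_1\le t+J$. It follows that $\mathbb E_{t_0}[t_1-t_0]\le J/(pq^J)$. Since $G\ge\psi(2)\ge1/2$, inequality (4.10) holds in this case too.

*Step 5: summation.* Starting from $t_0=1$, we repeat the construction until time $\zeta$. Each interval has length at least one, the increments of $\psi(W_t)$ telescope, and $0\le\psi(W_t)\le\psi(W_*)$. By (4.10) and monotone convergence,

$$\mathbb E\zeta\le1+C'(\log R)^{r-3}\psi(W_*).$$

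Since $\psi(W_*)\le W_*^s\log W_*=O(R^s\log R)$, the induction is complete. □

*Proof of Theorem 4.1* Let $(\mu,s)$ be admissible, let (4.3) hold, and let $R\ge3$. Put

$$\Theta(R)=\lceil2C_nR^s(\log R)^{n-2}\rceil.$$

Lemma 4.3 with $r=n$ places no restriction on $w_0$. By Markov's inequality, during each block of $\Theta(R)$ tosses the level $Y_0+R-1$ is reached with conditional probability at least $1/2$. Since $L\ge1$,

$$\mathbb P\big(\|u_t\|>e^{1-R}\|u_0\|\big)\le2^{-\lfloor t/\Theta(R)\rfloor}\qquad\text{for all }w_0\text{ and }t. \tag{4.13}$$

In case (i) we take $\mu=2m/n$ and $s\in(0,1)$ from Lemma 4.2. In cases (ii) and (iii) we take $\mu=2m_*/n$ and $s=0$.

For large $k$, let $t$ be the largest integer with $h+2t(h+m_{2t})\le k$. Then $k_{2t}\le k$ for every outcome of the tosses. In cases (i) and (ii), $t\ge c'k$ for some $c'>0$. In case (iii), $m_j\le2m_1j$ for $j\ge1$, so $t\ge c'\sqrt k$.

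We restart the process at toss $t$ and set $M=m_t$. For large $k$, condition (4.3) holds for $m_t,\dots,m_{2t}$, and later values do not affect $u_{2t}$. The constant $C_n$ does not depend on $M$. Since $\|\hat g_k\|\le\|u_{2t}\|$ and $\|u_t\|\le\|g_0\|$, (3.1) and (4.13) give

$$\mathbb P\big(\|g_k\|>\kappa^ke^{1-R}\|g_0\|\big)\le2^{-\lfloor t/\Theta(R)\rfloor}.$$

In case (i) we choose $a\in(1,1/s)$ and $R=2k^a$, so that $\Theta(R)=O(k^{as}(\log k)^{n-2})$. In the other cases we choose $R=2\exp(k^a)$, so that $\Theta(R)=O(k^{a(n-2)})$. In all cases $\kappa^ke^{1-R}\le\varepsilon_k$ for large $k$, and $t/\Theta(R)$ grows at least like a positive power of $k$. This proves (4.2), after enlarging $C$ to cover small $k$. The last assertion follows from the Borel–Cantelli lemma. □

**Remark 4.1** *By (4.2), as $tol\to0$ the expected number of iterations needed to obtain $\|g_k\|\le tol\,\|g_0\|$ is $O((\log(1/tol))^{1/a})$ in case (i), and $O((\log\log(1/tol))^{1/a})$ in cases (ii) and (iii). These bounds are uniform in $x_0$. From the starting points of Theorem 3.1, SDC needs a number of iterations of order $\log(1/tol)$.*

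**Remark 4.2** *The tosses can be made once and for all. By Fubini's theorem, almost every sequence $\{\xi_t\}$, together with $m_t=t+1$, defines a deterministic gradient method that converges R-superlinearly for Lebesgue almost every $(A,b,x_0)$, in all dimensions simultaneously.*

## 5 Extension to non-quadratic functions

For a general strongly convex function, we let $\alpha_k^{SD}$ be the exact line search steplength and define $\alpha_k^Y$ by (1.2). We compare the iterates with those obtained on the quadratic model, as is done for the cyclic BB method in [5]. The comparison preserves superlinear convergence because (4.13) holds for every initial direction.

**Theorem 5.1** *Let $f\in C^2(\mathbb R^N)$, and suppose that the eigenvalues of $\nabla^2f(x)$ lie in a fixed interval $[\lambda_-,\lambda_+]\subset(0,\infty)$. Let $x^*$ be the minimizer, and let $A=\nabla^2f(x^*)$ satisfy Assumption 1. Consider SDCR with exact line searches and with $m_t\equiv m$ satisfying (4.1). Then, for every $x_0$ in a neighbourhood of $x^*$, the iterates converge to $x^*$ for every outcome of the tosses, and $\|x_k-x^*\|^{1/k}\to0$ with probability one.*

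*Proof* Take $x^*=0$. The exact line search gives $\alpha_k^{SD}=g_k^Tg_k/g_k^T\bar A_kg_k$, where $\bar A_k$ is the average of the Hessian along the Cauchy step. By (1.2), $\alpha_k^Y\le\alpha_k^{SD}$. Hence all the steplengths lie in $(0,1/\lambda_-]$, and

$$\|x_{k+1}\|\le Q\|x_k\|,\qquad Q=\lambda_+/\lambda_-. \tag{5.1}$$

Put $z_t=x_{k_t-1}$, so that $z_{t+1}$ is a function of $z_t$ and $\xi_t$. For the process started at $z_0=z\ne0$, let $\Phi_t(z,\xi)=\|z_t\|/\|z\|$. Let $\bar\Phi_t(z,\xi)$ be the same ratio for the function $\frac12x^TAx$. We claim that, for fixed $t$ and $\xi$,

$$z^j\to0,\quad z^j/\|z^j\|\to d\qquad\Longrightarrow\qquad\Phi_t(z^j,\xi)\to\bar\Phi_t(d,\xi). \tag{5.2}$$

To see this, divide the iterates and gradients by $\|z^j\|$. We have $\nabla f(\varepsilon x)/\varepsilon\to Ax$ locally uniformly as $\varepsilon\to0$, and the averaged Hessians tend to $A$. By induction on the steps, the steplengths and rescaled iterates converge to those of the model as long as the current model iterate is nonzero. If a model iterate vanishes, the corresponding rescaled iterate tends to zero, and by (5.1) so does each later one. This proves (5.2).

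Next, there is an integer $t_*$ such that $\min_{1\le t\le t_*}\Phi_t(z,\xi)\le1/2$ for all $\xi$ and all sufficiently small $z\ne0$. Otherwise there would be $z^j\to0$ and toss sequences $\xi^j$ with $\Phi_t(z^j,\xi^j)>1/2$ for all $t\le j$. Along a subsequence, $z^j/\|z^j\|\to d$, and each coordinate of $\xi^j$ is eventually equal to that of a fixed sequence $\xi$. By (5.2), $\bar\Phi_t(d,\xi)\ge1/2$ for all $t$, which contradicts Theorem 2.1. In view of (5.1), it follows that $x_k\to0$ for every $\xi$, provided that $x_0$ is small enough.

Now fix $c>0$. On the quadratic model started at a unit vector $d$, with $w_0=Ad$, we have $\|Az_t\|\le\kappa^{t(h+m)}\|u_{t-1}\|$. By (4.13) with $R=t^a$ and $1<a<1/s$, there is a $t$ such that

$$\mathbb P\big(\bar\Phi_t(d,\xi)<e^{-ct}\big)\ge\tfrac12\qquad\text{for all unit vectors }d.$$

Only finitely many toss patterns are involved. Hence (5.2) and the compactness of the unit sphere show that $\mathbb P(\Phi_t(z,\xi)<e^{-ct})\ge1/2$ for all sufficiently small $z\ne0$.

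Divide the tosses into consecutive blocks of length $t$. Since the iterates tend to zero, each sufficiently late block multiplies the error by at most $e^{-ct}$ with conditional probability at least $1/2$. By the strong law for bounded martingale differences, the blocks in which this happens have lower frequency at least $1/2$, almost surely. Every block multiplies the error by at most $Q^{t(h+m)}$. Therefore, almost surely,

$$\limsup_{j\to\infty}\frac{\log\|z_j\|}j\le-\frac c2+(h+m)\log Q.$$

We let $c\to\infty$ through the integers. The conclusion follows from (5.1) and $1\le k_{j+1}-k_j\le h+m$. □

## 6 Conclusions

With a fixed number of Cauchy steps per cycle, the SDC method can have linearly convergent orbits even when the Yuan steplength is repeated many times. If the SD phases are prolonged at random and (4.1) holds, convergence is almost surely R-superlinear from every starting point. With the growing number of Yuan steps of Theorem 4.1(iii), this holds for every strictly convex quadratic. The induction in Lemma 4.3 gives a rigorous form to the selective elimination of eigencomponents that motivated the method in [7].

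The results are asymptotic and assume exact arithmetic. The constants depend on the smallest relative gap between eigenvalues and, like $m_*$, are far too large to predict iteration counts. For large $n$, condition (4.1) also excludes the small values of $m$ used in [7]. We do not know whether (4.1) is sharp, whether the rate of SDCR is fully doubly exponential, or whether the original SDC method is superlinear from almost every starting point when $m$ is large.
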